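# Streaming Bayesian A-optimal design subject to a cardinality constraint: the exact trade-off between passes and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian A-optimal design is a standard application of non-submodular maximization. Its known streaming guarantees are proportional to the diminishing-return ratio $\gamma$, which is hard to certify and can be $O(1/n)$ on $n$ stimuli. In this paper, we determine the streaming approximability of this problem without reference to $\gamma$. Let $k$ be the budget, $\sigma^2$ the noise variance, $\beta^2I$ the prior precision, and $\kappa=1+k/(\sigma\beta)^2$. For fixed $p,\sigma,\beta$ and $k\to\infty$, the best ratio attainable with $p$ passes and polynomial memory is
$$\frac{4+o(1)}{\sqrt{\ln^{(p)}\kappa}},$$
where $\ln^{(p)}$ is the $p$-fold iterated logarithm. The algorithm is deterministic and stores nearly linearly many stimuli in $k$. The lower bound is unconditional and applies to randomized algorithms, even if they only estimate the optimal value. Moreover, for every constant $\alpha\in(0,1/2)$, ratio $\alpha$ takes $\log^*\kappa\pm O_\alpha(1)$ passes.

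**Keywords:** non-submodular; Bayesian A-optimality; cardinality constraint; streaming algorithm; pass complexity

**Mathematics Subject Classification:** 90C27, 68W27, 62K05

## 1. Introduction

When candidate experiments are too numerous to store, a design has to be selected while they stream past. If designs are judged by information gain, the objective is submodular and one pass gives a constant approximation ratio. If they are judged by the reduction in mean squared error, submodularity is lost. The second criterion, Bayesian A-optimality [2], is the application studied by Li et al. [1] in their work on streaming non-submodular maximization. The problem is
$$\max_{S\subseteq E}\ F_A(S)=\operatorname{tr}(\Lambda^{-1})-\operatorname{tr}\Big(\big(\Lambda+\sigma^{-2}\textstyle\sum_{x\in S}xx^\top\big)^{-1}\Big)\qquad\text{s.t. }|S|\le k,\tag{1.1}$$
where $E$ is a stream of $n$ stimuli $x\in\mathbb R^d$ with $\|x\|\le1$, and $\Lambda=\beta^2I$.

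The guarantees in [1] require a valid lower bound on $\gamma$, and its authors point out that numerical estimates do not provide one. This leads to the question studied here: what can a streaming algorithm guarantee for Problem (1.1) when nothing is assumed about $\gamma$?

### 1.1. Related work

For monotone submodular objectives, Badanidiyuru et al. [3] and Kazemi et al. [4] obtained ratio $1/2-\varepsilon$ in one pass, and Feldman et al. [5] proved that $1/2$ is optimal. Elenberg et al. [6] gave an algorithm for weakly submodular objectives in random order. They also constructed a value oracle that rules out a constant ratio in one adversarially ordered pass. Wang et al. [7] and Li et al. [1] obtained one-pass ratios of order $\gamma$.

In the offline setting, Bian et al. [8] and Chamon and Ribeiro [9] analyzed the greedy algorithm for (1.1) through data-dependent parameters, and Mussmann [10] studied its residual risk. Convex relaxations give guarantees that do not involve $\gamma$ [11, 12], but they use the whole data set.

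We use several existing ideas:

- Our offline subroutines adapt Fedorov's exchange method (see [13]) and greedy removal [14, 15].
- Bounding online leverage scores by a log-determinant goes back to Cohen et al. [16]. Woodruff and Yasuda [17] thresholded these scores to obtain one-pass ellipsoidal approximations; see also [18]. They later approximated the John ellipsoid in $O(\varepsilon^{-1}\log(n/d))$ passes [19].
- Repeating local search passes until little changes is an idea used in [20].
- Nearly orthogonal vectors appear in the one-pass geometric lower bounds of [17, 21].
- The information-theoretic step of our lower bound is the pass elimination argument of Guha and McGregor [22].

### 1.2. Our results and organization

Write $L_0=\kappa=1+k/(\sigma\beta)^2$ and $L_j=\ln L_{j-1}$. Let $\log^*\kappa$ be the least $j$ with $L_j\le1$. We prove three theorems.

- Theorem 1 gives a $p$-pass algorithm with ratio $(4-O(L_p^{-1/4}))/\sqrt{L_p}$.
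- Theorem 2 gives ratio $1/2-\varepsilon$ in $\log^*\kappa+O(\varepsilon^{-2})$ passes.
- Theorem 3 shows, over a wide range of parameters, that ratio $(4+O(L_p^{-1/4}))/\sqrt{L_p}$ in $p$ passes requires about $(n/k)^{1/p}$ bits of memory.

All hidden constants are absolute. To our knowledge, these are the first matching streaming bounds for Problem (1.1). They show that no constant number of passes gives a constant ratio in polynomial memory, even for unit stimuli and $\sigma=\beta=1$.

Section 2 collects definitions and matrix inequalities. Section 3 presents the algorithms and the lower bound, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Definitions and results

We divide every stimulus by $\sigma\beta$, so that $\|x\|^2\le R:=(\sigma\beta)^{-2}$ and $\kappa=1+kR$. Let $g(\lambda)=\lambda/(1+\lambda)$. For $A\succeq0$ define
$$\Phi(A)=\operatorname{tr}g(A),\qquad \Phi_2(A)=\operatorname{tr}\big(g(A)^2\big),\qquad G(A)=\ln\det(I+A).$$
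With $A_S=\sum_{x\in S}xx^\top$, the function $f(S):=\Phi(A_S)$ equals $\beta^2F_A(S)$. Put $\mathrm{OPT}=\max_{|S|\le k}f(S)$. Then $\mathrm{OPT}\le k$, and we assume $\mathrm{OPT}>0$ when analyzing algorithms. Elements at different stream positions are distinct, even if they are equal as vectors.

**Definition 1.** A *$p$-pass algorithm with $s$ bits* reads the stream $p$ times in the same adversarial order and has a state in $\{0,1\}^s$. Each new state is an arbitrary function of the old state, the pass number, the position, the current vector and a random string whose storage is free. The output, which lists the selected vectors or an estimate of OPT, is a function of the final state and the random string. *Polynomial memory* means that $s$ is polynomial in $k$, $d$, $\ln n$ and the bit length of the input numbers.

**Definition 2.** A *fractional design* on a set $U$ is a matrix $\sum_{x\in U}z_xxx^\top$ with $0\le z_x\le1$ and $\sum_xz_x\le k$.

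**Lemma 1.** *Let $A,B\succeq0$ be $d\times d$, and let $\widetilde B=(I+A)^{-1/2}B(I+A)^{-1/2}$.*

(a) *$\Phi$ is monotone, $\Phi(XX^\top)=\Phi(X^\top X)$, and $\Phi(cA)\ge c\,\Phi(A)$ for $0\le c\le1$. Also $\Phi(A)\le\min\{\operatorname{tr}A,\operatorname{rank}A\}$, and $\Phi(A)\le\sum_ig(A_{ii})$ in every orthonormal basis.*

(b) *$\Phi(\widetilde B)=\operatorname{tr}(B(I+A+B)^{-1})\le\Phi(B)$, and $\Phi(A+B)\le\Phi(A)+\Phi(\widetilde B)$.*

(c) *If $Q$ is $h\times d$ and $I\preceq QQ^\top\preceq qI$, then $\Phi(QAQ^\top)/q\le\Phi(A)\le d-h+\Phi(QAQ^\top)$.*

(d) *$|\Phi(\sum_ix_ix_i^\top)-\Phi(\sum_iy_iy_i^\top)|\le\sum_i\|x_i-y_i\|$.*

*Proof.* Part (a) follows from $\Phi(A)=d-\operatorname{tr}(I+A)^{-1}$, the spectral theorem and the concavity of $g$.

The identity in (b) follows from $I+\widetilde B=(I+A)^{-1/2}(I+A+B)(I+A)^{-1/2}$. For the inequalities, write $\Phi(A+B)=\operatorname{tr}((A+B)(I+A+B)^{-1})$, and note that $(I+A+B)^{-1}$ is dominated by both $(I+A)^{-1}$ and $(I+B)^{-1}$.

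For (c), write $A=XX^\top$ and let $P$ project onto the row space of $Q$, so that $P\preceq Q^\top Q\preceq qI$. Then $\Phi(X^\top Q^\top QX)\le q\,\Phi(A)$, and
$$\Phi(X^\top X)\le\Phi(X^\top(I-P)X)+\Phi(X^\top PX)\le d-h+\Phi(QAQ^\top).$$

For (d), the gradient of $X\mapsto\Phi(XX^\top)$ is $2(I+XX^\top)^{-2}X$. Its operator norm is at most $1$, and hence so is the norm of each of its columns. $\square$

**Lemma 2.** *With the same notation, let $0<c\le1$ and $K\ge1$.*

(a) *$G(A+B)=G(A)+G(\widetilde B)\le G(A)+\operatorname{tr}((I+A)^{-1}B)$.*

(b) *$G(A)\le G(cA)+\Phi(cA)/c$.*

(c) *$G(A)\le2\Phi(A)+\Phi_2(A)\ln K+\operatorname{tr}(A)/K$. The last term can be omitted if $1+\|A\|\le K$.*

*Proof.* Part (a) follows from the multiplicativity of the determinant and $\ln(1+\lambda)\le\lambda$. Part (b) follows from $\ln\frac{1+\lambda}{1+c\lambda}\le\frac{\lambda}{1+c\lambda}=g(c\lambda)/c$.

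For (c), let $g=g(\lambda)$. Since $(1-g)\ln(1+\lambda)\le g$, we have $\ln(1+\lambda)\le g+g\ln(1+\lambda)$. Applying this twice gives $\ln(1+\lambda)\le2g+g^2\ln(1+\lambda)$. Finally, $\ln(1+\lambda)\le\ln K+\lambda/K$, and the last term is unnecessary if $1+\lambda\le K$. $\square$

In particular,
$$f(S)\le G(A_S)\le(2+\ln\kappa)f(S)\qquad\text{for }|S|\le k.\tag{2.1}$$

The *leverage* of $y$ with respect to $S$ is $\ell(y,S)=y^\top(I+A_{S\cup\{y\}})^{-1}y$. It does not increase as $S$ grows, and it equals $g(y^\top(I+A_S)^{-1}y)$ when $y\notin S$. By the definition of $f$ and Lemma 1(b),
$$\sum_{x\in S}\ell(x,S)=f(S),\qquad f(S\cup S')\le f(S)+\sum_{y\in S'\setminus S}\ell(y,S).\tag{2.2}$$
Hence deleting an element of least leverage from $S$ loses at most $f(S)/|S|$.

For $|T|=k$ and $y\notin T$, let $\mathrm{Swap}(T,y)$ be obtained from $T$ by replacing an element $x$ of least leverage $\ell(x,T)$ with $y$. If $\ell(y,T)\ge f(T)/k$, the matrix determinant lemma gives
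$$G(A_{\mathrm{Swap}(T,y)})-G(A_T)=\ln\frac{1-\ell(x,T\cup\{y\})}{1-\ell(y,T)}\ge\ell(y,T)-\frac{f(T)}k.\tag{2.3}$$

### 2.2. The diminishing-return ratio of the design objective

Write $f(e|S)=f(S\cup\{e\})-f(S)$. The diminishing-return ratio is the largest $\gamma$ with $\gamma f(e|T)\le f(e|S)$ for all $S\subseteq T$ and $e\notin T$. It can be very small even in the plane with $R=1$.

Take unit vectors $x,y$ with $x^\top y=1-1/m$. Let $S$ consist of $m$ copies of $x$, let $T$ consist of $S$ and $m$ copies of $y$, and let $e$ be one more copy of $x$. Then $f(e|S)\le m^{-2}$. The matrix $A_T$ has eigenvalue $1$ in direction $x-y$, and the squared component of $x$ in this direction is $1/(2m)$. With $Z=(I+A_T)^{-1}$, we get
$$f(e|T)=\frac{x^\top Z^2x}{1+x^\top Zx}\ge\frac1{16m}.$$
Thus $\gamma\le16/m$ on a stream of $2m+1$ elements.

## 3. Main results

### 3.1. Two offline subroutines

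The streaming algorithms store more than $k$ elements. The next two procedures reduce a stored set to a feasible one.

---
**Algorithm 1** (Exchange)

**Input:** A set $U$, $k$.

1. **if** $|U|\le k$ **then return** $U$
2. $T\leftarrow$ the $k$ longest vectors of $U$
3. **while** $f(T)<k/2$ and some $y\in U\setminus T$ has $y^\top(I+A_T)^{-1}y>6f(T)/k$ **do** $T\leftarrow\mathrm{Swap}(T,y)$
4. **return** $T$
---

**Lemma 3.** *Algorithm 1 runs in polynomial time. If its output satisfies $f(T)<k/2$, then every fractional design $D$ on $U$ satisfies $\Phi(D)\le7f(T)$ and $\operatorname{tr}((I+A_T)^{-1}D)\le7f(T)$.*

*Proof.* Let $\varphi=f(T)/k<1/2$. At each swap, $\ell(y,T)>g(6\varphi)\ge3\varphi/2$. By (2.3) and (2.1), the swap multiplies $G(A_T)$ by at least $1+1/(2k(2+\ln\kappa))$. With $\Delta=\max_{x\in U}\|x\|^2$, this potential is initially at least $\ln(1+\Delta)$ and never exceeds $k\ln(1+\Delta)$. This bounds the number of swaps.

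At termination, split $D=D'+D''$ into its parts on $T$ and on $U\setminus T$. Then $D'\preceq A_T$ and $\operatorname{tr}((I+A_T)^{-1}D'')\le6f(T)$. This gives the trace bound. Lemma 1(a),(b) gives $\Phi(D)\le\Phi(A_T+D'')\le7f(T)$. $\square$

---
**Algorithm 2** (Thin)

**Input:** A set $S$, $k$, $\delta\in(0,1)$. Put $\eta_m=(k-\delta k)/(m-\delta k)$ for $m\ge k$.

1. **while** $|S|>k$ **do** delete an $x\in S$ that maximizes $\Phi(\eta_{|S|-1}A_{S\setminus\{x\}})$
2. **return** $S$
---

**Lemma 4.** *On input $S$, Algorithm 2 returns a set of value at least $\min\{\delta k/2,\ (1-\delta)\Phi(cA_S)\}$, where $c=k/(k+|S|)$.*

*Proof.* We may assume $|S|>k$. Let $A_m$ be the matrix of the current set when its size is $m$, and let $\varphi_m=\Phi(\eta_mA_m)$. We claim that $\varphi_{m-1}\ge\min\{\delta k/2,\varphi_m\}$ for $m>k$.

Write $B=\eta_{m-1}A_m=\sum_yyy^\top$, where $y$ runs over the $m$ rescaled elements. If $\Phi(B)>\delta k$, then (2.2) gives $\varphi_{m-1}\ge(1-1/m)\Phi(B)\ge\delta k/2$.

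Otherwise, put $Z=(I+B)^{-1}$ and $\psi(u)=\Phi(uB)$. By the Sherman–Morrison formula, deleting $y$ loses $y^\top Z^2y/(1-y^\top Zy)$. The numerators sum to $\psi'(1)$. The denominators are positive and sum to $m-\Phi(B)\ge m-\delta k$. By the concavity of $\psi$,
$$\varphi_{m-1}\ge\psi(1)-\frac{\psi'(1)}{m-\delta k}\ge\psi\Big(1-\frac1{m-\delta k}\Big)=\varphi_m.$$
This proves the claim. The lemma follows because $\eta_k=1$ and $\eta_{|S|}\ge(1-\delta)c$. $\square$

### 3.2. The $p$-pass algorithm

Algorithm 3 applies its threshold to the predictive variance of an element instead of its marginal gain. After each pass, it compresses the accepted elements into a fractional design, which serves as additional prior information in the next pass. Throughout this subsection, $L=L_p$ exceeds a sufficiently large absolute constant.

---
**Algorithm 3** (Leverage-Sieve)

**Input:** Data stream $E$, $k$, $p$, $\kappa$, a guess $v$ of OPT.

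1. $\delta\leftarrow1/\lceil L^{1/4}\rceil$, $t\leftarrow\delta v/k$, $D_0\leftarrow0$, $U_0\leftarrow\emptyset$
2. **for** $j=1,\dots,p$ **do**
3. &emsp;$S_j\leftarrow\emptyset$
4. &emsp;**for** $x\in E\setminus U_{j-1}$ **do**
5. &emsp;&emsp;**if** $|S_j|<kL_j/\delta$ and $x^\top(I+D_{j-1}+A_{S_j})^{-1}x>t$ **then** add $x$ to $S_j$
6. &emsp;$c_j\leftarrow k/(k+|S_j|)$, $D_j\leftarrow c_j(D_{j-1}+A_{S_j})$, $U_j\leftarrow U_{j-1}\cup S_j$
7. **return** the better of $\mathrm{Exchange}(U_p)$ and $\mathrm{Thin}(S_p)$
---

The sets $S_j$ are disjoint. By induction, $D_j$ and $c_jA_{S_j}$ are fractional designs on $U_p$. Define
$$\widetilde A_j=(I+D_{j-1})^{-1/2}A_{S_j}(I+D_{j-1})^{-1/2},\qquad W_j=kt/c_j=t(k+|S_j|),$$
and put $a_j=\Phi(c_j\widetilde A_j)$ and $a_j'=\Phi_2(c_j\widetilde A_j)$.

In the next two lemmas, we assume that
$$\mathrm{OPT}\le v<2\,\mathrm{OPT}\quad\text{and the output has value less than }4\delta^2\,\mathrm{OPT}.\tag{3.1}$$
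Then $t\le2\delta$, and Lemma 3 shows that
$$\Phi(D)\le28\delta^2v\quad\text{for every fractional design }D\text{ on }U_p.\tag{3.2}$$
By Lemma 1(b), it follows that $a_j'\le a_j\le\Phi(c_jA_{S_j})\le28\delta^2v$.

First, we show that each pass reduces the range of the predictive variances by a logarithm.

**Lemma 5.** *Assume (3.1). For $j=1,\dots,p$,*
$$W_j\le(1+O(\delta))(a_j'L_j+3v)<L_jv.\tag{3.3}$$
*Moreover, every $x\in E\setminus U_j$ satisfies*
$$x^\top(I+D_{j-1}+A_{S_j})^{-1}x\le t\qquad\text{and}\qquad x^\top(I+D_j)^{-1}x\le L_jv/k.\tag{3.4}$$

*Proof.* We use induction on $j$. If $j=1$, then $1+\|c_1\widetilde A_1\|\le1+kR=L_0$. If $j\ge2$, then (3.4) for $j-1$ gives $\operatorname{tr}(c_j\widetilde A_j)\le L_{j-1}v$. In both cases, Lemma 2(b),(c) with $K=L_{j-1}$ yields
$$G(\widetilde A_j)\le a_j/c_j+2a_j+a_j'L_j+v\le28\delta W_j+a_j'L_j+2v,$$
where we used $1/c_j=W_j/(\delta v)$.

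Each accepted element increases $G(\widetilde A_j)$ by more than $\ln(1+t)\ge t/(1+2\delta)$. Hence $W_j\le\delta v+(1+2\delta)G(\widetilde A_j)$. Solving for $W_j$ gives the first inequality of (3.3). The second holds because $a_j'\le28\delta^2v$ and $L_j\ge L$ is large.

By (3.3), $|S_j|<L_jv/t=kL_j/\delta$, so the size test in Line 5 never fails. Every rejected element therefore failed the threshold test. Since $S_j$ only grows, the first inequality of (3.4) follows. The second follows from $I+D_j\succeq c_j(I+D_{j-1}+A_{S_j})$ and $t/c_j=W_j/k$. $\square$

**Lemma 6.** *Assume (3.1). Then $a_p\ge(4-O(\delta))\,\delta^2\,\mathrm{OPT}$.*

*Proof.* We drop the subscript $p$ from $a,a',c,W,\widetilde A$. Let $S^*$ be optimal, let $B=A_{S^*\setminus U_p}$, and let $\widetilde B=(I+D_{p-1})^{-1/2}B(I+D_{p-1})^{-1/2}$. By Lemma 1(b) and (3.2),
$$\mathrm{OPT}\le f(S^*\cap U_p)+\Phi(D_{p-1})+\Phi(\widetilde B)\le56\delta^2v+\Phi(\widetilde B).\tag{3.5}$$
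Let $\lambda_i$ be the eigenvalues of $\widetilde A$, and let $b_i$ be the diagonal entries of $\widetilde B$ in a corresponding orthonormal eigenbasis. Then $\Phi(\widetilde B)\le\sum_ig(b_i)$, and (3.4) gives $\sum_ib_i/(1+\lambda_i)\le kt$.

For all $\theta>0$ and $b,\lambda\ge0$,
$$g(b)\le\frac{(1+\theta)b}{1+\lambda}+\min\Big\{1,\frac\lambda{16\theta}\Big\}.\tag{3.6}$$
If $\lambda\le\theta$, this follows from $g(b)\le b$. If $\lambda>\theta$, then $(1+\theta)/(1+\lambda)\ge\theta/\lambda$, and we use $g(b)\le1$ together with $g(b)\le\sqrt b/2\le\theta b/\lambda+\lambda/(16\theta)$.

Put $g_i=g(c\lambda_i)$. A minimum is at most any convex combination of its arguments, so
$$\min\Big\{1,\frac{\lambda_i}{16\theta}\Big\}\le1-(1-g_i)^2+\frac{(1-g_i)^2\lambda_i}{16\theta}\le2g_i+\frac{g_i(1-g_i)}{16\theta c}.$$
Summing (3.6) over $i$ gives
$$\Phi(\widetilde B)\le kt+2a+\inf_{\theta>0}\Big(\theta kt+\frac{a-a'}{16\theta c}\Big)=\delta v+2a+\frac12\sqrt{W(a-a')}.\tag{3.7}$$

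We have $a'(a-a')\le a^2/4$, $L\le\delta^{-4}$ and $a\le28\delta^2v$. Thus (3.3) implies
$$W(a-a')\le(1+O(\delta))\Big(\frac{a^2}{4\delta^4}+84\delta^2v^2\Big).$$
Combining this with (3.5) and (3.7), we obtain
$$\mathrm{OPT}\le(1+O(\delta))\frac a{4\delta^2}+O(\delta v).$$
The lemma follows from $v<2\,\mathrm{OPT}$. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $p\ge1$ and $L=L_p\ge C$. A deterministic polynomial-time algorithm makes $p$ passes, stores $O(kL_1^{5/4}\ln(kL_1))$ stimuli, and returns $S$ with $|S|\le k$ and*
$$f(S)\ge\frac{4-CL^{-1/4}}{\sqrt L}\,\mathrm{OPT}.$$

*Proof.* Suppose first that $\mathrm{OPT}\le v<2\,\mathrm{OPT}$. Either Algorithm 3 attains $4\delta^2\,\mathrm{OPT}$, or (3.1) holds. In the latter case, Lemmas 4 and 6 show that $\mathrm{Thin}(S_p)$ has value at least
$$\min\{\delta k/2,\ (1-\delta)a_p\}\ge(4-O(\delta))\delta^2\,\mathrm{OPT}.$$
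Since $\delta^2\ge(1-2L^{-1/4})/\sqrt L$, this is the stated ratio.

We remove the guess as in [3]. During the first pass, let $\Delta$ be the largest squared norm seen so far, including that of the current element. Maintain a copy of Algorithm 3 for each power of two $v\in[g(\Delta),2kg(\Delta)/\delta]$, starting new copies empty. Run the surviving copies to the end and return the best output.

For the final value of $\Delta$, we have $g(\Delta)\le\mathrm{OPT}\le kg(\Delta)$. So the correct guess $v$ is created and is never discarded. Before its creation, $2g(\Delta)<\delta v/k=t\le2\delta$, which implies $\Delta\le2g(\Delta)<t$. That copy would therefore have rejected all earlier elements anyway.

There are $O(\ln(k/\delta))$ copies, and each stores $O(\sum_jkL_j/\delta)=O(kL_1^{5/4})$ stimuli. $\square$

### 3.3. Ratio $1/2-\varepsilon$ in $\log^*\kappa+O(\varepsilon^{-2})$ passes

Algorithm 4 first uses the same range reduction to bring $G(A_T)$ within $O(\mathrm{OPT})$ of its maximum. After that, only $O(k/\varepsilon)$ profitable swaps remain. We assume $n>k$.

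---
**Algorithm 4** (Sieve-and-Exchange)

**Input:** Data stream $E$, $k$, $\kappa$, $\varepsilon$, a guess $v\le k$. Whenever $f(T)\ge v/2$, return $T$ at once.

1. $T\leftarrow$ the first $k$ elements
2. **repeat** $\log^*\kappa$ times
3. &emsp;$H\leftarrow T$
4. &emsp;**for** $x\in E\setminus T$ **do**
5. &emsp;&emsp;**if** $|H|<k(2\ln\kappa+8)$ and $x^\top(I+A_H)^{-1}x>3000v/k$ **then** add $x$ to $H$
6. &emsp;$T\leftarrow\mathrm{Exchange}(H)$
7. **repeat** $\lfloor192/\varepsilon^2\rfloor+1$ times
8. &emsp;$H\leftarrow T$
9. &emsp;**for** $y\in E$, abandoning the pass once it has made more than $\varepsilon k$ swaps, **do**
10. &emsp;&emsp;**if** $y\notin T$ and $\ell(y,T)>(1+\varepsilon)v/(2k)$ **then** $T\leftarrow\mathrm{Swap}(T,y)$ and add $y$ to $H$
11. &emsp;**if** the pass was not abandoned **then** repeatedly delete an element of least leverage from $H$ until $|H|=k$, and **return** $H$
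12. **return** $T$
---

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$, a deterministic polynomial-time algorithm attains ratio $1/2-\varepsilon$ in $\log^*\kappa+O(\varepsilon^{-2})$ passes and stores $O(\varepsilon^{-1}k\ln(2k)\ln(2\kappa))$ stimuli.*

*Proof.* One pass finds $\Delta=\max\|x\|^2$. We then run Algorithm 4 in parallel for all $v=g(\Delta)(1+\varepsilon)^i\le kg(\Delta)$ with $i\ge0$. Consider a guess with $v\le\mathrm{OPT}\le(1+\varepsilon)v$. If $f(T)\ge v/2$ at any time, we are done, so assume that this never happens.

Let $S^\circ$ maximize $G(A_S)$ over $|S|\le k$, and define
$$\Gamma(T)=\big(G(A_{S^\circ})-G(A_T)\big)/v.$$
By (2.1), $0\le\Gamma(T)\le2\ln\kappa+4$.

*Lines 2–6.* Consider an iteration that replaces $T$ by $T'$. Put $u=|H|/k$ and $D=A_H/u$, which is a fractional design on $H$. Since $v\le k$, each accepted element increases $G(A_H)$ by at least $\ln(1+3000v/k)\ge8v/k$. By Lemma 2(a),(b) and Lemma 3,
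$$G(A_T)+8v(u-1)\le G(A_H)\le G(D)+u\,\Phi(D)\le G(A_{T'})+\tfrac72v+\tfrac72vu.$$
Hence $u\le\Gamma(T)+3$, and the size test in Line 5 never fails. Since $I+D\succeq(I+A_H)/u$, every $x\notin H$ satisfies
$$x^\top(I+D)^{-1}x\le Kv/k,\qquad\text{where }K=3000(\Gamma(T)+3).$$

Now apply Lemma 2(a) with $A=A_{T'}+D+A_{S^\circ\cap H}$ and $B=A_{S^\circ\setminus H}$. Lemma 3 gives $G(A)\le G(A_{T'})+7v$. Also $\operatorname{tr}\widetilde B\le Kv$ and $\Phi(\widetilde B)\le\mathrm{OPT}\le2v$, so Lemma 2(c) gives $G(\widetilde B)\le(5+2\ln K)v$. Since $G(A_{S^\circ})\le G(A+B)$,
$$\Gamma(T')\le2\ln(\Gamma(T)+3)+29.$$
Thus $\Gamma(T)\le3X$ with $X\ge32$ implies $\Gamma(T')\le3\max\{\ln X,32\}$. Starting from $X=\max\{\ln\kappa,32\}$, we obtain $\Gamma(T)\le96$ on reaching Line 7.

*Lines 7–11.* By (2.3), each swap increases $G(A_T)$ by at least $\varepsilon v/(2k)$. There are therefore at most $192k/\varepsilon$ swaps, so some pass is not abandoned. At its end, $|H|\le(1+\varepsilon)k$, and every $y\notin H$ has $\ell(y,H)\le(1+\varepsilon)v/(2k)$. By (2.2),
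$$f(H)\ge\mathrm{OPT}-(1+\varepsilon)v/2\ge(1-\varepsilon)\,\mathrm{OPT}/2.$$
The deletions in Line 11 retain at least a fraction $k/|H|\ge1/(1+\varepsilon)$ of this value, which gives the ratio $1/2-\varepsilon$. $\square$

In both algorithms, the matrix tests can be recomputed from the stored stimuli in rational arithmetic when the input is rational.

### 3.4. A matching lower bound

The hard streams consist of long vectors that lie close to a subspace of small dimension, so a typical design has small value. Later and longer vectors tilt this subspace slightly. The tilt makes one earlier block of vectors valuable, and it reveals that block only after the block has gone by. Each block is itself a hard stream for one pass fewer.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $p\ge1$ and $L=L_p\ge C$, and let $N\ge2$ be an integer with*
$$\ln N\le\min\big\{k/L_1^4,\ e^{\sqrt{L_1}}\big\}.\tag{3.8}$$
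*Put $\alpha=(4+CL^{-1/4})/\sqrt L$. Suppose that, on every stream of at most $kN^p$ unit stimuli in dimension at most $k$, a randomized $p$-pass algorithm returns a feasible $S$ with $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$. Then it uses at least $N/L_1^{10}$ bits.*

*The same bound holds for algorithms that return a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. Both statements also hold for stimuli of norm at most one whose coordinates have $O(\ln(k\kappa))$ bits.*

We prepare the proof with four lemmas. Let $w=\lfloor L^{1/4}\rfloor-1$, $R_0=1$ and $d_0=h_0=\lceil L_1\ln N\rceil$. For $i=1,\dots,p$ define
$$w_i=w^i,\qquad M_i=w_i^5R_{i-1},\qquad r_i=w_i^3R_{i-1}d_{i-1},$$
$$d_i=r_i+M_id_{i-1},\qquad h_i=M_ih_{i-1},\qquad R_i=\big\lceil2w_i^2e^{M_i/w_i}R_{i-1}\big\rceil.$$
Write $h=h_p$ and $\mu=\lfloor k/h\rfloor$. Since $d_i=(1+w_i^{-2})M_id_{i-1}$, we have
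$$d_p-h=(1+O(w^{-2}))\,h/w^2.\tag{3.9}$$

**Lemma 7.** *We have $M_1\cdots M_p\le L_1^2$, $\mu\ge w$ and $R_p\le\mu R$.*

*Proof.* We show by induction that
$$\ln\big(w^{5(i+1)}R_i\big)\le L_{p-i+1}-3\sqrt{L_{p-i+1}}\qquad(1\le i\le p).\tag{3.10}$$
For $i=1$, the left side is at most $w^4+\ln(3w^{12})$, while $L\ge w^4+4w^3$ and $\sqrt L\le(w+2)^2$. For $i\ge2$, the case $i-1$ gives $M_i\le L_{p-i+1}$. The left side of (3.10) is then at most $M_i/w+\ln(3M_i^2)\le L_{p-i+1}/2$. This proves (3.10).

Since $M_1\le L_p^2$ and $L_{j+1}^2\le L_j$, we get $M_1\cdots M_p\le L_p^2L_{p-1}\cdots L_1\le L_1^2$. Hence $h\le2L_1^3\ln N$. By (3.8), $h\le k/w$ and $h\le e^{2\sqrt{L_1}}$. Finally, (3.10) gives $hR_p\le\kappa e^{-\sqrt{L_1}}\le kR/2$, and $\mu\ge k/(2h)$. $\square$

**Lemma 8.** *For each $i$ there are $M_iN$ matrices of size $r_i\times d_{i-1}$ with orthonormal columns such that any two of them, $V$ and $V'$, satisfy*
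$$\|V^\top V'\|^2\le36\,d_{i-1}/r_i,\qquad\|V^\top V'e_m\|^2\le(1+1/w)\,d_{i-1}/r_i$$
*for every standard basis vector $e_m$.*

*Proof.* Write $d'=d_{i-1}$ and $r=r_i$, and choose the matrices independently and uniformly. We use the following bound [23, Lemma 2.2]. For $\nu>1$, the projection of a uniform unit vector of $\mathbb R^r$ onto a fixed subspace of dimension $d'<r$ has squared length at least $\nu d'/r$ with probability at most $\exp(d'(1-\nu+\ln\nu)/2)$.

Apply it with $\nu=1+1/w$ to each $V'e_m$. Apply it with $\nu=9$ to $V'x$ for $x$ in a $1/2$-net of the unit sphere of size at most $5^{d'}$. An operator norm is at most twice its maximum over such a net. So the total failure probability is at most
$$(M_iN)^2\big(d'e^{-d'/(12w^2)}+e^{-d'}\big).$$
This is less than $1$, because $M_i\le L_1^2$, $d'\ge L_1\ln N$ and $w^2\le\sqrt{L_1}$. $\square$

We now define distributions $\mathcal D_i^z$ on streams in $\mathbb R^{d_i}$, where $z\in\{0,1\}$ is called the *type*. At level $0$, the stream is $ze_1,\dots,ze_{d_0}$.

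At level $i\ge1$, write $M=M_i$ and index the matrices of Lemma 8 as $V_{j,b}$, for $j\le M$ and $b\le N$. Put $\zeta_j=w_ie^{j/(2w_i)}$. Summing geometric series gives
$$\sum_{l\ge1}\zeta_l^{-2}\le1/w_i,\qquad\sum_{l\ge j}\zeta_j^2/\zeta_l^2\le w_i+1.\tag{3.11}$$

A stream of type $z$ has $M$ *phases*, whose data are drawn independently. Phase $j$ has a uniform *pointer* $\pi_j\in\{1,\dots,N\}$ and $N$ *blocks* $Y_{j,1},\dots,Y_{j,N}$. The block $Y_{j,\pi_j}$ has type $z$, and the other blocks have independent uniform types. Given their types, the blocks are independent streams of level $i-1$.

Let $P_l=\zeta_l^{-1}V_{l,\pi_l}^\top$. Map each vector $x$ of $Y_{j,b}$ to
$$\Psi_{j,b}(x)=(y,-P_1y,\dots,-P_{j-1}y,0,\dots,0)\in\mathbb R^{r_i}\oplus(\mathbb R^{d_{i-1}})^M,\qquad y=\zeta_jV_{j,b}x.$$
The level-$i$ stream lists the mapped blocks in lexicographic order of $(j,b)$. Note that $\Psi_{j,b}$ depends only on the pointers $\pi_1,\dots,\pi_{j-1}$. By (3.11) and induction, the stream has $h_iN^i$ vectors, each of squared norm at most $R_i$.

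**Lemma 9.** *Let $q_i=\prod_{l\le i}(1+1/w_l)$. Let $\rho_0=0$, $\rho_1=(1+1/w)^2/w^2$, and $\rho_i=\rho_{i-1}+144/w_i^2$ for $i\ge2$. For every stream in the support of $\mathcal D_i^z$ there is an $h_i\times d_i$ matrix $Q$ with $I\preceq QQ^\top\preceq q_iI$ such that:*

(a) *if $z=0$, every element $x$ satisfies $\|Qx\|^2\le\rho_i$;*

(b) *if $z=1$, there are distinct elements $o_1,\dots,o_{h_i}$ with $\|Qo_m-e_m\|^2\le\rho_i$ for all $m$.*

*Proof.* For $i=0$, take $Q=I$. For $i\ge1$, let $Q_l$ be the matrix given by induction for the block $Y_{l,\pi_l}$. Define
$$\Pi(y,y_1,\dots,y_M)=(y_l+P_ly)_{l\le M},\qquad Q=\operatorname{diag}(Q_1,\dots,Q_M)\,\Pi.$$
By (3.11), $I\preceq\Pi\Pi^\top\preceq(1+1/w_i)I$, which gives the bounds on $QQ^\top$.

The $l$-th component of $Q\Psi_{j,b}(x)$ is zero for $l<j$. For $l\ge j$ it equals
$$(\zeta_j/\zeta_l)\,Q_lV_{l,\pi_l}^\top V_{j,b}\,x.$$
When $l=j$ and $b=\pi_j$, this is $Q_jx$. Every other component with $l\ge j$ involves two different matrices from Lemma 8. We bound the total squared norm of these other components using (3.11).

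- If $i=1$, then $Q_l=I$ and $x$ is zero or a basis vector. The total is at most $(w+1)(1+1/w)/w^3=\rho_1$.
- If $i\ge2$, then $\|x\|^2\le R_{i-1}$ and $q_{i-1}\le2$. The total is at most $2(w_i+1)\cdot36/w_i^3\le144/w_i^2$.

Each block $Y_{j,\pi_j}$ has type $z$, so (a) follows by induction. For (b), take the images of the distinguished elements of these $M$ blocks. $\square$

The *advantage* of an algorithm with output in $\{0,1\}$ between two distributions is the absolute difference of its probabilities of returning $1$. Let $\epsilon_i(s)$ be the largest advantage between $\mathcal D_i^0$ and $\mathcal D_i^1$ attainable with $i$ passes and $s$ bits.

**Lemma 10.** *We have $\epsilon_i(s)\le4^iM_1\cdots M_i\sqrt{s/N}$.*

*Proof.* An algorithm with no passes sees nothing, so $\epsilon_0=0$. Since $\sqrt2+2\le4$, it suffices to prove
$$\epsilon_i(s)\le M_i\big(\epsilon_{i-1}(2s)+2\sqrt{s/N}\big).\tag{3.12}$$

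We pass from $\mathcal D_i^0$ to $\mathcal D_i^1$ in $M_i$ steps, changing the type of $Y_{j,\pi_j}$ in step $j$. Consider one step. Fix the random string of the algorithm, and the pointers and blocks of all other phases.

Give $Y_{j,\pi_j}$ a uniform type $z$, so that the advantage in this step is $|2\Pr[\text{output}=z]-1|$. Write $\pi=\pi_j$, and let $Y_b$ denote the block $Y_{j,b}$ together with its type. Then $Y_1,\dots,Y_N$ are independent and identically distributed, they are independent of $\pi$, and $z$ is the type of $Y_\pi$.

Let $\Theta$ be the state at the end of phase $j$ in the first pass. It is a function of $Y_1,\dots,Y_N$ and does not depend on $\pi$. Put $\Xi=(\Theta,\pi,Y_{<\pi})$. The chain rule for mutual information gives
$$\mathrm I(Y_\pi;\Xi)=\frac1N\sum_{b=1}^N\mathrm I(Y_b;\Theta\mid Y_{<b})\le\frac sN.$$
By Pinsker's inequality, the law of $(Y_\pi,\Xi)$ is within total variation distance $\sqrt{s/N}$ of the product of its marginals.

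We construct an algorithm with $i-1$ passes for a level-$(i-1)$ input $Y$ of uniform type. Using its free random string, it samples $\Xi$ from its marginal law, and it treats $Y$ as block $(j,\pi)$. It now knows every map $\Psi$, the stream before this block, and the stream after phase $j$. Without reading $Y$, it can compute the state in which the first pass enters the block. Starting from $\Theta$, it can also compute the final state of the first pass. If $i=1$, it returns the corresponding output.

If $i\ge2$, it also computes the state in which the second pass enters the block, and proceeds as follows.

1. During its own first pass, it simulates the first and second passes on $\Psi_{j,\pi}(Y)$ simultaneously.
2. It keeps the state $\Theta'$ in which the first pass leaves the block.
3. It generates $Y_{>\pi}$ from the true conditional law given $(\Xi,\Theta')$, as a fixed function of $\Theta'$ and its random string. If the conditioning event has probability zero, the choice is arbitrary.
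4. It now knows the whole stream outside the block. It completes the second pass and uses its remaining $i-2$ passes to simulate the remaining ones.

This requires $2s$ bits.

In the true experiment, $Y_{>\pi}$ is independent of $Y_\pi$ given $(\Xi,\Theta')$. Indeed, given $\pi$, the blocks are independent, $\Theta'$ is a function of $Y_{\le\pi}$, and $\Theta$ is a function of $(\Theta',Y_{>\pi})$. So the simulation would be exact if $(Y,\Xi)$ had the true joint law. Under the product law, the probability of returning $z$ changes by at most $\sqrt{s/N}$.

The advantage in one step is therefore at most $\epsilon_{i-1}(2s)+2\sqrt{s/N}$. Averaging over the fixed data and summing over the steps proves (3.12). $\square$

*Proof of Theorem 3.* Draw a stream from $\mathcal D_p^z$ and replace each vector $x$ by $\mu$ copies of $x/\sqrt\mu$. By Lemma 7, the squared norms are at most $R$. Append one coordinate to make them exactly $R$, which corresponds to unit stimuli in (1.1). By Lemma 1(c), this increases the value of any set by an amount in $[0,1]$. The stream has $\mu hN^p\le kN^p$ elements, and its dimension is $d_p+1\le k$.

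We have $\rho_p=(1+O(1/w))/w^2$, $q_p=1+O(1/w)$, $k/\mu\le(1+1/w)h$ and $h\ge w^5$. There are two cases.

**Case 1:** $z=0$. By Lemma 1(a),(c), Lemma 9(a) and (3.9),
$$\mathrm{OPT}\le1+(d_p-h)+\frac{k\rho_p}\mu\le(2+O(1/w))\frac h{w^2}.\tag{3.13}$$

**Case 2:** $z=1$. Select all copies of $o_1,\dots,o_h$. By Lemma 1(c),(d) and Lemma 9(b),
$$\mathrm{OPT}\ge\frac1{q_p}\Big(\frac h2-h\sqrt{\rho_p}\Big)\ge(1-O(1/w))\frac h2.\tag{3.14}$$

Truncating the coordinates of the unit stimuli toward zero after $O(\ln(k\kappa))$ bits moves each rescaled vector by at most $1/k$. By Lemma 1(d), this changes OPT by at most $1$, so the final bounds in (3.13) and (3.14) remain valid.

Hence there are a number $v_0$ and a ratio $\alpha_0=(4+O(L^{-1/4}))/\sqrt L$ such that $\mathrm{OPT}\le\alpha_0v_0$ when $z=0$, and $\mathrm{OPT}\ge v_0$ when $z=1$. Choose $C$ so that $\alpha\ge\alpha_0+L^{-3/4}$.

Given an algorithm as in the theorem, return $1$ exactly when the value of its design, or its estimate, exceeds $\alpha_0v_0$. For a design, this never happens when $z=0$. When $z=1$, it happens with probability at least $\alpha-\alpha_0\ge1/L_1$, because $f(S)\le\mathrm{OPT}$. For an estimate, the advantage is at least $1/3\ge1/L_1$.

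The transformations above act on one vector at a time and need no memory. Moreover, $4^p\le M_1\cdots M_p\le L_1^2$. Lemma 10 therefore gives $1/L_1\le L_1^4\sqrt{s/N}$, that is, $s\ge N/L_1^{10}$. $\square$

**Corollary 1.** *Let $k\to\infty$ with $\sqrt k\le\kappa\le\exp(k^{1/5})$, which includes every fixed choice of $\sigma$ and $\beta$. For algorithms with polynomial memory, deterministic or randomized, the following hold.*

(a) *For every fixed $p$, the optimal $p$-pass ratio for Problem (1.1) is $(4+o(1))/\sqrt{\ln^{(p)}\kappa}$.*

(b) *For every fixed $\alpha\in(0,1/2)$, the least number of passes that gives ratio $\alpha$ is $\log^*\kappa\pm O_\alpha(1)$.*

*Proof.* Theorems 1 and 2 give the algorithms. For the lower bounds, take $N=\lceil k^{\ln k}\rceil$, which satisfies (3.8) for large $k$. The hard streams have dimension, bit length and $\ln n$ at most $k$, while $N/L_1^{10}$ is superpolynomial in $k$. This proves (a). If $p\le\log^*\kappa-C_\alpha$ for a sufficiently large constant $C_\alpha$, then $L_p$ is large enough that the ratio in Theorem 3 is below $\alpha$. This proves (b). $\square$

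Table 1 compares these results with earlier guarantees. Its second row comes from running the algorithm of [4] on the submodular function $G(A_S)$ and applying (2.1).

**Table 1.** Streaming guarantees for Problem (1.1).

| Algorithm | Passes | Approximation ratio | Matching lower bound |
|---|---|---|---|
| [1, 7] | $1$ | $\Theta(\gamma)$, which can be $O(1/n)$ | — |
| [4] with (2.1) | $1$ | $\Omega(1/\ln\kappa)$ | — |
| Algorithm 3 | $1$ | $(4-o(1))/\sqrt{\ln\kappa}$ | including the constant |
| Algorithm 3 | $p$ | $(4-o(1))/\sqrt{\ln^{(p)}\kappa}$ | including the constant |
| Algorithm 4 | $\log^*\kappa+O(\varepsilon^{-2})$ | $1/2-\varepsilon$ | up to $O_\varepsilon(1)$ passes |

## 4. Conclusions

We determined the optimal streaming ratio for Bayesian A-optimal design with an isotropic prior for every fixed number of passes, including its leading constant. The ratio depends only on the total signal-to-noise parameter $\kappa$, which is known before the stream begins, so no estimate of the diminishing-return ratio is needed. Information gain can be approximated within a constant in one pass, whereas variance reduction takes $\log^*\kappa\pm O(1)$ passes.

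The results are asymptotic. We have not optimized the error terms or tested the algorithms numerically. Natural next questions are the pass complexity of ratios above $1/2$, and the case in which each experiment returns several measurements.
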